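# The Limits of Scheduling Reviews by Recall Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Many spaced repetition algorithms decide when to review an item by looking at one number, the probability that the learner can still recall it. How close to optimal can such an algorithm be? We answer this question for the control problem of Tabibian et al., with exponential forgetting, quadratic loss and no terminal penalty, assuming that successes strictly lower the forgetting rate and failures strictly raise it. We compare each algorithm with the optimal schedule, in the worst case over the initial difficulty of the item.

As the horizon $T$ grows, the best reviewing intensity that depends only on the recall probability loses a factor $(\kappa+o(1))\log T$. We determine the constant $\kappa$ and give a closed-form rule, tuned to $T$, that attains it. Every rule whose intensity is nonincreasing in the recall probability loses a factor $\Omega(T)$, and Memorize loses $\Theta(T)$. If the scheduler may switch among $K$ rules, the best factor is $\Theta(1+K^{-1}\log T)$. The lower bounds also hold under power-law forgetting and under any fixed bounded nonnegative terminal penalty.

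## 1 Introduction

Flashcard systems counter forgetting by showing each item to the learner repeatedly [2, 3]. Modern systems fit a memory model to logged reviews [4], which lets them estimate the recall probability of each item at any time. It is natural to schedule from this estimate alone, for example by reviewing items whose recall probability is near a target [6].

Tabibian et al. [1] gave this practice a control-theoretic basis. They modeled reviews as a point process, penalized forgetting and reviewing intensity quadratically, and proposed Memorize, whose intensity is proportional to one minus the recall probability. Their optimality theorem makes two assertions: the recall probability is all that the scheduler needs to know, and the right dependence on it is linear. The same principle was later used to compose study sessions in a large randomized trial [5].

In this paper, we determine how far the first assertion can be taken when the linear function is replaced by an arbitrary one. We call such a function a *rule*. Its *competitive ratio* is the largest ratio, over all initial forgetting rates, between its expected loss and that of the best schedule. Suppose that a success multiplies the forgetting rate by $1-\alpha\in(0,1)$ and a failure multiplies it by $1+\beta>1$. For exponential forgetting, no terminal penalty and a long horizon $T$, we prove the following.

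| Class of schedules | Best competitive ratio |
|---|---|
| Rules nonincreasing in the recall probability | $\Theta(T)$, attained by Memorize |
| Rules that do not depend on $T$ | $\Theta(T)$, attained by Memorize |
| All rules | $(\kappa+o(1))\log T$ |
| Arbitrary switching among $K$ rules | $\Theta(1+K^{-1}\log T)$ |

The constant $\kappa$ depends only on $\theta=\beta/(\alpha+\beta)$. The rule that attains it, which we call Triage, raises its intensity steeply as memory fades and stops reviewing once the recall probability drops below $\theta$. The competitive ratio of Memorize can therefore be improved from linear to logarithmic by a better function of the recall probability, and no further.

**Further related work.** The closest work is [1]. Its derivation takes a limit of solutions of a Hamilton–Jacobi–Bellman equation without imposing a prescribed terminal condition. These solutions contain a negative multiple of the logarithm of the forgetting rate, so the terminal penalty they imply is unbounded and rewards faster forgetting. Our results show that, over long horizons, the optimality claim fails for every fixed bounded nonnegative penalty.

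Upadhyay et al. [7] compared Memorize with a reinforcement learning policy in simulation, and Mozer et al. [8] discussed its empirical evaluation. Ye et al. [9] and Schill [10] plan numerically over the full memory state, for other objectives. Scheduling has also been analyzed under spacing constraints [11], in a queueing model [12], and in discrete time with many items [13]. We know of no earlier quantitative bound for the whole class of rules.

Several of our ideas come from other areas. It is well known that memoryless policies can be far from optimal under partial observation [14]. Competitive ratios [15] and their trade-off with side information [16] come from online algorithms. Theorem 2 is an analogue of Kraft's inequality [17]. The compensator identities and verification arguments that we use are standard in intensity control [18].

## 2 Problem Formulation

We first recall the model and loss of [1]. We then define the schedules that we study and describe the benchmark against which they are measured.

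**Modeling human memory.** The loss in [1] is a sum over independent items, so we consider one item. If its forgetting rate is $n(t)$ and its last review took place $D(t)$ time units ago, its recall probability is
$$m(t)=e^{-x(t)},\qquad x(t)=n(t)D(t).$$
We call $x$ the *level*. A review succeeds with probability $m(t)$ and resets $D$ to zero. It multiplies the rate by $a=1-\alpha$ after a success and by $b=1+\beta$ after a failure. Initially, $D(0)=0$ and $n(0)=n$.

Throughout, we assume $0<\alpha<1$ and $\beta>0$, and we write
$$\gamma=\alpha+\beta,\qquad \theta=\beta/\gamma .$$
A review at level $x$ multiplies the rate, in expectation, by
$$\lambda(x)=ae^{-x}+b(1-e^{-x})=1-\gamma(e^{-x}-\theta).\tag{1}$$
Thus a review lowers the expected rate exactly when $m>\theta$.

**Modeling spaced repetition.** At time $0$ and after each review, a *schedule* chooses the hazard function $u\ge0$ of the time until the next review. The choice may depend on $n$, $T$, the history and an independent random seed. The survival function $S(D)=\exp(-\int_0^Du)$ must be continuous, so that reviews have an intensity. The loss is
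$$L=\mathbb E\int_0^T\Big[\tfrac12(1-m(t))^2+\tfrac12\,q\,u(t)^2\Big]dt .$$
Measuring time in units of $\sqrt q$ rescales all losses by the same factor, so we set $q=1$. For general $q$, replace $T$ by $T/\sqrt q$ in our results.

We call the two terms the *recall loss* and the *effort*. We write $V_T(n)$ for the infimum of $L$ over all schedules.

**Scheduling by recall probability.** Since $x$ and $m$ determine each other, we write rules as functions of $x$.

**Definition.** A *rule* is a Borel function $f:[0,\infty)\to[0,\infty]$ such that $e^{-F}$ is continuous, where $F(x)=\int_0^xf$. It defines the schedule $u(t)=f(x(t))$, whose loss we denote by $J_T(f,n)$. Its competitive ratio is
$$\rho_T(f)=\sup_{n>0}\frac{J_T(f,n)}{V_T(n)} .$$
A rule is *monotone* if it is nondecreasing in $x$.

A rule may be tuned to $\alpha$, $\beta$ and $T$. Memorize is the monotone rule $f(x)=1-e^{-x}$.

More generally, a schedule *uses the menu* $f_1,\dots,f_K$ if $u(t)\in\{f_1(x(t)),\dots,f_K(x(t))\}$ at all times. It may switch at any moment, with full knowledge of the state and the history. The competitive ratio of a menu is defined as above, using for each $n$ the infimum of the loss over such schedules. Menus cover Leitner systems with $K$ boxes and one intensity per box, as well as systems with $K$ difficulty presets.

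**The benchmark.** Let $I_j$ denote the modified Bessel functions of the first kind. Let $z>0$ be the unique solution of $I_2(z)/I_0(z)=\theta$ (see Appendix A), and define
$$v=\frac{z^2}{2\gamma},\qquad \psi(m)=1-m+\theta\log m,\qquad \kappa=\frac1{z^2\,\psi(\theta)} .\tag{2}$$
For the values $\alpha=1/2$ and $\beta=1$ used in the simulations of [1], we get $\theta=2/3$, $z\approx5.41$ and $\kappa\approx0.54$.

From now on $T\ge16$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\alpha$, $\beta$ and any parameters shown as subscripts. The following estimates are proven in Appendix B.

**Proposition 1.** *The optimal loss has the following properties.*

(i) *For every $\varepsilon>0$, $V_T(n)\le\min\{T/2,\ (1+\varepsilon)vn+C_\varepsilon\sqrt n\}$.*

(ii) *$V_T(n)$ is at least $cn^2T^3$ for $n\le T^{-2}$, at least $c\sqrt n$ for $T^{-2}\le n\le1$, and at least $c\min\{n,T\}$ for $n\ge1$.*

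(iii) *If $1\le N_T=o(T)$, then $V_T(n)\ge(v-o(1))\min\{n,N_T\}$ as $T\to\infty$, uniformly over $n\ge T^{-2}$.*

## 3 The Price of Using Only the Recall Probability

We first prove a lower bound for menus. We then find its exact constant for a single rule, and finally turn to rules like Memorize.

**A budget shared by all difficulties.** An item of rate $n$ needs an intensity of order at least $n$ while it is still remembered, and a much larger intensity is wasteful. A rule has only a bounded interval of levels to divide among all scales of $n$. The next theorem, proven in Appendix C, quantifies this constraint.

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Fix a menu of $K$ rules, a Borel set $A\subseteq[2,\infty)$ and a Borel function $B:A\to(0,c_0T)$. Suppose that, for each initial rate $n\in A$, some schedule using the menu has loss at most $B(n)$. Then*
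$$\int_A\frac{dn}{B(n)}\le CK .$$
*Consequently, for large $T$, every menu of $K$ rules has competitive ratio at least $c\,(1+K^{-1}\log T)$.*

The logarithm appears because the optimal loss is of order $n$ on $[2,T]$, and $\int_2^Tdn/n\sim\log T$.

**The exact constant.** An informal calculation suggests the answer for one rule. At rate $n$, the review occurs near the level $x$ at which $F(x)=n$. Its effort is about $f(x)/2=\frac n2(\log F)'(x)$. Later reviews multiply this cost by $1/(1-\lambda(x))$. A loss of at most $\rho vn$ therefore requires
$$(\log F)'(x)\le2v\rho\,(1-\lambda(x))=z^2\rho\,(e^{-x}-\theta).\tag{3}$$
To serve all rates up to about $T$, $\log F$ must rise by $\log T$ before the right side vanishes. Integrating gives $\log T\le z^2\psi(\theta)\rho$.

An arbitrary rule can oscillate, and need not satisfy Eq. 3 pointwise. Appendix D proves an averaged form, which yields the following theorem.

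**Theorem 3.** *As $T\to\infty$, $\ \inf_f\rho_T(f)\ge(\kappa-o(1))\log T$, where the infimum is over all rules.*

**Rules like Memorize.** Memorize is monotone and does not depend on the horizon. Either property alone forces a much larger ratio (proven in Appendix E).

**Theorem 4.** (i) *Every monotone rule, even one tuned to $T$, has $\rho_T(f)\ge cT$.*

(ii) *Every fixed rule has $\liminf_{T\to\infty}\rho_T(f)/T>0$.*

(iii) *Memorize has competitive ratio at most $CT$.*

**Other models and penalties.** Tabibian et al. also consider the power-law curve $m=(1+\omega D)^{-n}$, and they allow a terminal penalty $\phi(m(T),n(T))$. The following extension is proven in Appendix F.

**Proposition 5.** *Theorems 2, 3 and 4(i)–(ii) remain true for the power-law curve with any fixed $\omega>0$. For either curve, they also remain true after adding any fixed bounded penalty $\phi\ge0$. The value of $\kappa$ is unchanged, while the other constants and the $o(1)$ term may depend on $\omega$ and $\sup\phi$.*

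## 4 The Triage Algorithm

We now construct schedules that match Theorems 2 and 3, for exponential forgetting and no terminal penalty.

**Optimizing one rule.** We choose a rule that nearly achieves equality in Eq. 3 and behaves like Memorize near $m=1$. Let
$$w=\frac{\log T+\frac32\log\log T}{\psi(\theta)} .$$
Writing $m=e^{-x}$, the Triage rule is
$$f_T(x)=\begin{cases}1-m+\dfrac{m-\theta}{w}\big(e^{w\psi(m)}-1\big),& m\ge\theta,\\[2mm] 0,& m<\theta.\end{cases}\tag{4}$$
On $[0,x_*]$, where $x_*=\log(1/\theta)$, its integral is
$$F(x)=(x-1+m)+w^{-2}\big(e^{w\psi(m)}-1-w\psi(m)\big).\tag{5}$$
Algorithm 1 samples the review times by inverting this increasing function.

> **Algorithm 1: Triage**
>
> **Input:** $\alpha$, $\beta$, horizon $T$, initial rate $n$.
>
> 1. Set $t\gets0$.
> 2. Draw $\xi\sim\mathrm{Exp}(1)$. If $n\xi>F(x_*)$, abandon the item and stop.
> 3. Solve $F(x)=n\xi$ and set $t\gets t+x/n$. If $t>T$, stop.
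> 4. Review at time $t$. Set $n\gets an$ after a success and $n\gets bn$ after a failure.
> 5. Return to step 2.

**Theorem 6.** *As $T\to\infty$, $\rho_T(f_T)\le(\kappa+o(1))\log T$. Together with Theorem 3, this gives*
$$\lim_{T\to\infty}\frac{\inf_f\rho_T(f)}{\log T}=\frac{1}{z^2\,(1-\theta+\theta\log\theta)} .$$

The proof is in Appendix G. It also shows that an item with initial rate $n$ is abandoned with probability $O(n\sqrt{\log T}/T)$.

**Optimizing several rules.** Theorem 2 allows switching at every instant. To match its order, one choice per item is enough (proven in Appendix H).

**Theorem 7.** *For large $T$ and every $K\ge1$, there is a menu of $K$ rules with competitive ratio at most $C(1+K^{-1}\log T)$. The bound is achieved by choosing one rule from the initial rate and never switching.*

Hence a bounded competitive ratio requires $\Omega(\log T)$ rules, and $O(\log T)$ rules suffice.

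## 5 Conclusions

We have determined the worst-case cost of scheduling by recall probability in the exponential model of [1] without a terminal penalty. Memorize has the best possible order among monotone rules, but that order is linear in the horizon. A rule that knows the horizon and may abandon an item reduces the ratio to $(\kappa+o(1))\log T$, which no rule can improve.

These results are asymptotic statements about a model. The lower bounds come from items that are forgotten quickly on the time scale $\sqrt q$, and we have not tested Triage with learners. Several questions remain open. We have not proven matching upper bounds for power-law forgetting, and we do not know the exact constant for $K\ge2$. Losses that are not quadratic in the intensity would also be worth studying.

## A Three Lemmas on Arbitrary Schedules

A *cycle* runs from time $0$ or a review until the next review or the horizon. Conditionally on the seed and the past, a cycle of rate $n$ has a deterministic hazard $u$, which we set to zero after the horizon. Its expected effort and its probability of ending in a success are
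$$\mathcal E=\tfrac12\int_0^\infty u^2S\,dD,\qquad p=\int_0^\infty uSe^{-nD}\,dD .$$

The review time has density $uS$. Hence, for any predictable $G\ge0$, the expected sum of $G$ over the reviews equals $\mathbb E\int Gu\,dt$. We use two consequences repeatedly:

- The expected effort is half the expected sum of the intensities at the review times.
- The expected number of reviews is $\mathbb E\int_0^Tu\,dt\le\sqrt{2TL}$.

In lower bounds we may assume $L<\infty$, so there are almost surely finitely many cycles.

To see that $z$ is well defined, note that the power series of $I_0$ and $I_2$ express $I_2(z)/I_0(z)$ as the mean of $j/(j+1)$ under weights proportional to $(z^2/4)^j/(j!)^2$, $j\ge0$. This mean increases continuously and strictly from $0$ to $1$.

**Lemma 8.** *Every cycle of rate $n$ satisfies $\mathcal E\ge np^2$ and $\mathcal E\ge vn(\gamma p-\beta)$. Without a horizon, the second bound is attained by the hazard $nu_0(nD)$, for a positive, bounded and integrable function $u_0$.*

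*Proof.* By scaling, take $n=1$. Cauchy–Schwarz gives $p^2\le2\mathcal E\int_0^\infty e^{-2D}dD=\mathcal E$.

For the second bound, let $y(D)=I_0(ze^{-D/2})$ and $u_0=-2y'/y$. The power series shows that $y''=(z^2/4)e^{-D}y$ and $0<u_0\le Ce^{-D}$. Hence
$$u_0'=\tfrac12u_0^2-v\gamma e^{-D}.$$
Put $Z=v\gamma e^{-D}-u_0$. Then $Z'=-u_0^2/2$ and $Z(\infty)=0$. The identity $I_0(z)-I_2(z)=2I_1(z)/z$ gives
$$Z(0)=\frac{z^2}2-\frac{zI_1(z)}{I_0(z)}=\frac{z^2\theta}2=v\beta .$$
Moreover,
$$(SZ)'=S\big[\tfrac12u^2-v\gamma ue^{-D}-\tfrac12(u-u_0)^2\big].$$
If $\mathcal E<\infty$, integrating yields $\mathcal E-v(\gamma p-\beta)=\frac12\int S(u-u_0)^2\,dD$. This is nonnegative, and it vanishes for $u=u_0$. ∎

**Lemma 9.** *For $0<\eta\le1$, the expected time $\tau_\eta=\mathbb E\int_0^T\mathbf 1\{n(t)\ge\eta\}\,dt$ is at most $2+18L/\eta^2$.*

*Proof.* When $n(t)\ge\eta$ and $D(t)\ge1$, we have $1-m\ge\eta/2$. Such times therefore have expected total length at most $8L/\eta^2$.

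The remaining times contribute at most one unit for each cycle of rate at least $\eta$. All but at most one of these cycles end in a review. The expected number of those reviews is
$$\mathbb E\int_0^Tu\,\mathbf 1\{n(t)\ge\eta\}\,dt\le\sqrt{2L\tau_\eta}\le L+\tau_\eta/2 .$$
Thus $\tau_\eta\le8L/\eta^2+1+L+\tau_\eta/2$. ∎

Set $p_0=a\theta$. For a schedule with initial rate $n$, call a cycle *strong* if its rate is at least $n/2$ and its success probability exceeds $p_0$.

**Lemma 10.** *Let $n\ge2$ and $c_0=1/144$. If every strong cycle has $\mathcal E\ge B$, then $L\ge\min\{B/4,c_0T\}$. If there are no strong cycles, then $L\ge c_0T$, and with probability at least $1/2$ the rate stays at least $n/2$ throughout $[0,T]$.*

*Proof.* Let $n_0=n$. Let $n_{i+1}=an_i$ if cycle $i$ ends in a success, and $n_{i+1}=bn_i$ otherwise, including when the horizon ends it. Stop this sequence when it falls below $n/2$, when a strong cycle begins, or after the last cycle.

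Since $p/a+(1-p)/b\le1$ for $p\le p_0$, the stopped sequence $1/n_i$ is a nonnegative supermartingale. It therefore stops by falling below $n/2$ with probability at most $1/2$.

If a strong cycle occurs with probability at least $1/4$, then $L\ge B/4$. Otherwise, the rate stays at least $n/2\ge1$ with probability at least $1/4$. This probability is at least $1/2$ if there are no strong cycles. Lemma 9 then gives $18L\ge T/4-2\ge T/8$. ∎

## B Proof of Proposition 1

**Part (i).** Never reviewing costs at most $T/2$.

For the other bound, ignore the horizon and use the hazard $nu_0(nD)+\sqrt n$ in a cycle of rate $n$. Let $\bar{\mathcal E}>0$ and $\bar p$ be the effort and success probability of $u_0$ at rate one. The survival function of the combined hazard is at most that of either summand. Hence the effort of the cycle is at most
$$(1+\varepsilon)\bar{\mathcal E}n+\tfrac12(1+1/\varepsilon)\sqrt n .$$
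Its recall loss is at most $\frac12\int_0^\infty(nD)^2e^{-\sqrt nD}dD=\sqrt n$.

Adding $\sqrt n$ to the hazard makes the review certain and stochastically earlier, so $p\ge\bar p$. By Lemma 8, each cycle multiplies the expected rate by at most
$$\bar\lambda=b-\gamma\bar p=1-\bar{\mathcal E}/v<1 .$$
The successive rates thus satisfy $\mathbb En_i\le\bar\lambda^in$ and $\mathbb E\sqrt{n_i}\le\bar\lambda^{i/2}\sqrt n$. Summing over cycles proves the bound, because $\bar{\mathcal E}/(1-\bar\lambda)=v$.

**Part (ii).** Let $\bar n=\min\{n,1\}$ and $t_1=\min\{T,\bar n^{-1/2}\}$. If a review occurs by time $t_1$ with probability at least $1/2$, Cauchy–Schwarz gives $L\ge1/(8t_1)\ge\sqrt{\bar n}/8$. Otherwise, with probability at least $1/2$ we have $1-m(t)\ge\bar nt/2$ on $[0,t_1]$, so $L\ge\bar n^2t_1^3/48$. This proves the claim for $n\le2$.

For $n\ge2$, Lemma 8 shows that strong cycles have $\mathcal E\ge np_0^2/2$. Lemma 10 then gives the claim.

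**Part (iii).** By part (ii), there is a constant $\eta_0\in(0,1]$ such that $V_T(n)\ge vn$ for $T^{-2}\le n\le\eta_0$. It remains to treat $n\ge\eta_0$.

Fix $\varepsilon\in(0,1)$ and write $N=N_T$. Let $\sigma=1$ on $(-\infty,0]$, and extend it by solving $\sigma'=-\min\{\varepsilon,2\sigma\}$. Define the potential
$$\Phi(r)=v\int_0^r\sigma(\log(y/N))\,dy .$$
Since $\sigma(s)$ eventually decays like $e^{-2s}$, we have
$$v\min\{r,N\}\le\Phi(r)\le\min\{vr,C_\varepsilon N\}.$$

Consider a cycle of rate $r$, and put $\sigma_-=\sigma(\log(ar/N))$ and $\sigma_+=\sigma(\log(br/N))$. Then $0\le\sigma_--\sigma_+\le\varepsilon\log(b/a)$ and $\sigma_+\ge(a/b)^2\sigma_-$. By concavity of $\Phi$ and Lemma 8,
$$\begin{aligned}\Phi(r)-p\Phi(ar)-(1-p)\Phi(br)&\le vr\big[p\alpha\sigma_--(1-p)\beta\sigma_+\big]\\&\le vr\sigma_-(\gamma p-\beta)+C\varepsilon r\\&\le\mathcal E+C\varepsilon r .\end{aligned}$$
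If the left side is positive, then $p\alpha>(1-p)\beta(a/b)^2$. In that case $p\ge c$, and so $r\le C\mathcal E$ by Lemma 8. The left side is therefore always at most $(1+C\varepsilon)\mathcal E$.

Apply this inequality with horizon $t\le T$, counting the unfinished last cycle as a failure, and sum over cycles. Since $\Phi$ is bounded, we obtain
$$(1+C\varepsilon)L\ge\Phi(n)-\mathbb E\,\Phi(bn(t)).$$
Now average over $t\in[0,T]$ and use Lemma 9 with $\eta=\varepsilon\eta_0$:
$$(1+C\varepsilon)L\ge v\min\{n,N\}-vb\varepsilon\eta_0-C_\varepsilon\frac NT(1+L).$$
Since $\eta_0\le\min\{n,N\}$, letting $T\to\infty$ and then $\varepsilon\to0$ proves the claim. ∎

## C Proof of Theorem 2

Let $x_0=\log(2/p_0)$. A review beyond level $x_0$ succeeds with probability at most $p_0/2$. A strong cycle therefore ends in a review at level at most $x_0$ with probability greater than $p_0/2$.

Define
$$Q(y)=\sum_{j=1}^K\int_0^{x_0}f_j(x)\,\mathbf 1\{f_j(x)\le y\}\,dx .$$
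By Tonelli's theorem, $\int_0^\infty Q(y)y^{-2}dy\le Kx_0$.

Consider a schedule that uses the menu, with initial rate $n\ge2$. In a cycle of rate $r\ge n/2$ we have $dD=dx/r$. So the probability of a review at level at most $x_0$ and with intensity at most $y$ is at most $2Q(y)/n$.

Suppose that $Q(y)\le p_0n/8$. Then each strong cycle has probability at least $p_0/4$ of ending in a review with intensity above $y$. Its effort is thus at least $p_0y/8$, and Lemma 10 gives $L\ge\min\{p_0y/32,c_0T\}$.

Taking $y=32t/p_0$, we see that every $n\in A$ with $B(n)<t$ satisfies $n<8Q(32t/p_0)/p_0$. Hence
$$\int_A\frac{dn}{B(n)}=\int_0^\infty\big|\{n\in A:B(n)<t\}\big|\,\frac{dt}{t^2}\le\frac{256}{p_0^2}\int_0^\infty\frac{Q(y)}{y^2}\,dy\le\frac{256\,x_0}{p_0^2}K .$$

Finally, let the menu have ratio $\rho\ge1$. We may assume $\rho\le\log T$. By Proposition 1(i), we can take $B(n)=C\rho n$ on $A=[2,c_0T/(C\rho))$. For large $T$ the integral is at least $c\rho^{-1}\log T$, so $\rho\ge cK^{-1}\log T$. ∎

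**A consequence for one rule.** If $n\ge\max\{2,4F(x_0)/p_0\}$, a cycle of rate at least $n/2$ has a review at level at most $x_0$ with probability at most $2F(x_0)/n\le p_0/2$. There are then no strong cycles. Lemma 10 and Proposition 1(i), applied at the smallest such $n$, give
$$\rho_T(f)\ge\frac{cT}{1+F(x_0)} .\tag{6}$$

## D Proof of Theorem 3

Let $\rho=\rho_T(f)$. We may assume $\rho\le\log^2T$. For large $T$, Eq. 6 then gives $F(x_0)>N:=T/\log^3T$.

Fix $\delta>0$ and an integer $k\ge1$, and put $W=(1+\delta)v\rho$. By Proposition 1(i), there is $n_{\min}\ge1$, independent of $f$ and $T$, such that
$$J_T(f,n)\le Wn\qquad\text{for all }n\ge n_{\min}.\tag{7}$$

**A change of variables.** For $0<y\le N$, let $X(y)=\min\{x:F(x)=y\}$. This function is nondecreasing and at most $x_0$. We generate the process from independent variables $\xi_i\sim\mathrm{Exp}(1)$. If cycle $i$ has rate $n_i$ and $n_i\xi_i\le N$, it ends at level $X(n_i\xi_i)$, unless the horizon comes first.

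Define $h(s)=e^{-s}f(X(e^s))$. The map $X$ sends Lebesgue measure to $f(x)\,dx$. Thus $0<h<\infty$ almost everywhere, and
$$\int_s^{s'}\frac{dt}{h(t)}=\int_{e^s}^{e^{s'}}\frac{dy}{f(X(y))}\le X(e^{s'})-X(e^s).\tag{8}$$

**Choice of parameters.** Let $G_k(t)=\sum_{i<k}t^i$. For $M>1$ and $\xi\sim\mathrm{Exp}(1)$, define
$$\mu_0=\mathbb P(1/M\le\xi\le M),\qquad\mu_1=\mathbb E[\xi;\,1/M\le\xi\le M],\qquad\Delta=\log M+k\log(b/a).$$
By uniform continuity, we can choose $M$ large, $\varepsilon>0$ small, and then $\Lambda\ge2\Delta$ large, so that
$$\frac{\mu_1\,G_k(\mu_0e^{-\varepsilon}\lambda(x))}{1+2\Delta/\Lambda}\ge\frac{G_k(\lambda(x+\varepsilon))}{1+\delta}\qquad\text{for all }x\in[0,x_0].\tag{9}$$
These choices do not depend on $f$ or $T$.

Split $[\log n_{\min},\log N]$ into consecutive blocks of length $\Lambda$, discarding the remainder. Call a block *good* if it has two neighbors and $X(e^s)$ varies by at most $\varepsilon$ over the three blocks together. Since $X$ is monotone with values in $[0,x_0]$, at most $2+3x_0/\varepsilon$ blocks are not good.

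**The effort on a good block.** Let $I$ be good, and let $\bar x\in[0,x_0]$ be such that $X(e^s)\in[\bar x,\bar x+\varepsilon]$ on $I$ and its neighbors. Start from the rate $e^s$, where $s$ is within distance $\Delta$ of $I$.

Fix $i<k$ and suppose that $\xi_0,\dots,\xi_i\in[1/M,M]$. Then $|\log(n_l\xi_l)-s|\le\Delta$ for all $l\le i$. The first $i+1$ reviews therefore have levels in $[\bar x,\bar x+\varepsilon]$. They occur by time $kx_0/a^k$, which is less than $T$ for large $T$.

Consider a specified sequence of outcomes for the first $i$ reviews, with $j$ successes. The probability that it occurs, together with $\xi_0,\dots,\xi_{i-1}\in[1/M,M]$, is at least
$$(\mu_0e^{-\varepsilon})^i\,e^{-j\bar x}(1-e^{-\bar x})^{i-j}.$$
On this event the rate becomes $re^s$, with $r=a^jb^{i-j}$. The conditional expected effort of the next cycle is at least
$$\tfrac12\,re^s\;\mathbb E\big[\xi\,h(s+\log r+\log\xi);\ 1/M\le\xi\le M\big].$$

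Sum these contributions over outcome sequences and over $i<k$. Then divide by $e^s$ and integrate over all $s$ within distance $\Delta$ of $I$. Each shift $\log r+\log\xi$ has absolute value at most $\Delta$, so each shifted integral of $h$ is at least $\int_Ih$. Eq. 7 and the binomial theorem give
$$W(\Lambda+2\Delta)\ge\tfrac12\,\mu_1\,G_k(\mu_0e^{-\varepsilon}\lambda(\bar x))\int_Ih .$$

Let $X_I$ be the interval between the values of $X(e^s)$ at the endpoints of $I$. By Cauchy–Schwarz and Eq. 8, $\Lambda^2\le|X_I|\int_Ih$. Combining this with Eq. 9, and using that $\lambda$ is increasing, we obtain
$$\Lambda\le\frac{2(1+\delta)W\,|X_I|}{G_k(\lambda(\bar x+\varepsilon))}\le2(1+\delta)W\int_{X_I}\frac{dx}{G_k(\lambda(x))} .$$

**Summing over blocks.** The intervals $X_I$ have disjoint interiors, so
$$\log N\le2(1+\delta)^2v\rho\int_0^{x_0}\frac{dx}{G_k(\lambda(x))}+C_{\delta,k}.$$
As $k\to\infty$, the integrand decreases to $(1-\lambda(x))_+=\gamma(e^{-x}-\theta)_+$. Since $x_0>x_*$, this limit has integral $\gamma\psi(\theta)$.

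We have $\log N\sim\log T$ and $2v\gamma\psi(\theta)=1/\kappa$. Letting $T\to\infty$, and then $k\to\infty$ and $\delta\to0$, proves the theorem. ∎

## E Proof of Theorem 4

Suppose first that $F(x)=\infty$ for some finite $x$. The first review then surely occurs by time $x/n$. For large $n$, Cauchy–Schwarz shows that the effort is at least $n/(2x)$. Since $V_T(n)\le T/2$, we get $\rho_T(f)=\infty$. We may therefore assume that $F$ is finite everywhere. Part (ii) now follows from Eq. 6.

**Part (i).** Let $U=f(x_0)$, which is finite because $f$ is monotone and $F$ is finite. Then $F(x_0)\le x_0U$. If $U\le1$, Eq. 6 gives the claim.

If $U>1$, take $n=4x_0U/p_0\ge2$. As in Appendix C, there are no strong cycles. By Lemma 10, the expected time spent at rates at least $n/2$ is at least $T/2$. We bound this time in two parts:

- At levels at least $x_0$, the intensity is at least $U$. These times contribute at most $2L/U^2$.
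- Lower levels take at most $2x_0/n\le1/U$ time per cycle, and the expected number of cycles is at most $1+\sqrt{2TL}$.

Thus
$$T/2\le2L/U^2+1+\sqrt{2TL}/U,$$
which forces $L\ge cU^2T$. Since $V_T(n)\le CU$, the ratio is at least $cT$.

**Part (iii).** Under Memorize, the loss rate is $(1-m)^2\le1$, and it equals the intensity $u(1-m)$ of failures. Let $P$ be the probability of a failure in $[0,T]$. The expected loss before the first failure then equals $P$, so the total loss is at most $(1+T)P$.

Before the first failure we have $x(t)\le nt$, which gives $P\le n^2T^3/3$. Moreover,
$$F(x)=x-1+e^{-x}\ge\tfrac12(1-e^{-x})^2,\tag{10}$$
as one sees by differentiating. A cycle of rate $r$ thus ends in a failure with probability at most $\mathbb E\sqrt{2r\xi}\le\sqrt{2r}$. Summing over $r=a^in$ gives $P\le C\sqrt n$.

Hence $P\le C\min\{1,\sqrt n,n^2T^3\}\le CV_T(n)$, by Proposition 1(ii). ∎

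## F Proof of Proposition 5

The proofs of the lower bounds use only initial rates $n\ge1$, and they use Proposition 1 only through part (i). A nonnegative penalty preserves every lower bound on a loss. A bounded penalty adds a constant to the bounds in part (i). For $n\ge1$ this is absorbed into $C_\varepsilon\sqrt n$, and $V_T(n)$ remains bounded in $n$. This settles the claim about penalties.

For the power law, rescale the rate so that $m=(1+\omega D)^{-n/\omega}$. The multiplicative updates are unchanged, and we read Theorem 2 in this parametrization. Within a cycle of rate $r$, we now have $dD=e^{\omega x/r}dx/r$. The forgetting curve enters the proofs in four places.

1. *Proposition 1(i).* We have $m\ge e^{-nD}$. The same schedule therefore has no larger recall loss and no smaller success probability in each cycle, and the bound holds.

2. *Lemmas 9 and 10.* Only $\eta=1$ is needed. For $n,D\ge1$ we have $1-m\ge1-(1+\omega)^{-1/\omega}>0$. Both lemmas hold with constants depending on $\omega$.

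3. *Durations and review probabilities.* For $r\ge1$ and levels in a fixed interval $[0,x']$, we have $dD\le e^{\omega x'}dx/r$. The upper bounds on durations and review probabilities in Appendices C–E grow by at most this constant factor. We accordingly multiply $Q$, and the initial rates chosen for Eq. 6 and Theorem 4(i), by $e^{\omega x_0}$.

4. *The block estimate.* It involves only the outcomes and levels of at most $k$ reviews, at rates $r\ge a^kn_{\min}$ and levels $x\le x_0$ with $F(x)\le Mr$. At such levels, the density of the review level is at least
$$\frac{f(x)}r\exp\Big(-e^{\omega x_0/r}\frac{F(x)}r\Big)\ge e^{-M(e^{\omega x_0/r}-1)}\cdot\frac{f(x)}re^{-F(x)/r}.$$
The last factor is the density in the exponential model. Choose $n_{\min}$ after $k$ and $M$, so large that the $k$th power of the first factor is at least $1/(1+\delta)$. Appendix D then loses one more factor $1+\delta$, which disappears in the limit. ∎

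## G Proof of Theorem 6

Write $f=f_T$ and $Y=F(x_*)$. By Eq. 5 and the choice of $w$, we have $Y=\Theta(T/\sqrt w)$.

On $[\theta,1]$ we have $0\le\psi(m)\le1-m$. Eqs. 4, 5 and 10 therefore give, for $x\le x_*$,
$$1-m\le f\le2(1-m)+w(m-\theta)F,\qquad 1-m\le\sqrt{2F}.\tag{11}$$

**One cycle.** Run the process without a horizon. A cycle of rate $n$ ends in a review at level $X(n\xi)$ if $n\xi\le Y$, where $X$ is the inverse of $F$ on $[0,x_*]$. Otherwise the item is abandoned at level $x_*$, which happens with probability $P_n=e^{-Y/n}$. Let $n'$ be the next rate, with the convention that $n'=0$ after abandonment.

Define $d(y)=e^{-X(y)}-\theta$ for $y\le Y$, and $d(y)=0$ for $y>Y$. This function is nonincreasing, so Chebyshev's association inequality gives
$$\mathbb E[\xi\,d(n\xi)]\le\mathbb E[\xi]\,\mathbb E[d(n\xi)]=\mathbb E[d(n\xi)].$$

By Eq. 11, the cycle ends in a failure with probability at most $\sqrt{2n}$, and its effort is at most $\sqrt{2n}+\frac12wn\,\mathbb E[d(n\xi)]$. Before abandonment we have $(1-m)^2\le u(1-m)$, so the recall loss up to that point is at most half the failure probability.

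By Eq. 1, $n-\mathbb En'\ge\gamma n\,\mathbb E[d(n\xi)]$. The loss of the cycle, up to the review or the abandonment, is therefore at most
$$\frac w{2\gamma}(n-\mathbb En')+3\sqrt n .\tag{12}$$

**Summing over cycles.** Every review succeeds with probability at least $\theta$. For any increasing function $\chi$ with $\chi(0)=0$, it follows that
$$\mathbb E\chi(n')\le(1-P_n)\big[\theta\chi(an)+(1-\theta)\chi(bn)\big].$$
Note that $\theta a+(1-\theta)b=1$. Taking $\chi(n)=\sqrt n$ and using strict concavity gives $\sum_i\mathbb E\sqrt{n_i}\le C\sqrt n$.

Next take $\chi(n)=n/(n+Y)$. Then
$$\chi(n)-\mathbb E\chi(n')\ge P_n\chi(n)+(1-P_n)\big[\chi(n)-\theta\chi(an)-(1-\theta)\chi(bn)\big],$$
and both terms are nonnegative. For $n\ge Y$, the first term is at least $P_n/2$. For $n\le Y$, strong concavity of $y/(1+y)$ on $[0,b]$ shows that the second term is at least $c(n/Y)^2\ge cP_n/2$. Summing over cycles, the probability of ever abandoning the item is at most $C\chi(n)\le Cn/Y$.

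The loss after abandonment is at most $T/2$, and $T/Y=O(\sqrt w)$. The first term of Eq. 12 telescopes. Hence, for all $n>0$,
$$J_T(f,n)\le\Big(\frac w{2\gamma}+C\sqrt w\Big)n+C\sqrt n .\tag{13}$$
The same bound holds for this rule over any shorter horizon.

We now compare with $V_T(n)$ in three ranges. Let $N_T=Tw^{-1/4}$.

**Rates $T^{-2}\le n\le N_T$.** Proposition 1 gives both $V_T(n)\ge(v-o(1))n$ and $V_T(n)\ge c\sqrt n$. By Eq. 13, the ratio is at most
$$(1+o(1))\frac w{2\gamma v}=(\kappa+o(1))\log T .$$

**Rates $n>N_T$.** A cycle of rate at least $2Y$ ends in a review with probability at most $1/2$. The expected number of reviews until the rate first falls below $2Y$ is thus at most one. The expected effort of this phase is at most $\frac12\sup f\le1+wY/2$, and its recall loss is at most $T/2$.

If the rate does fall below $2Y$, Eq. 13 bounds the remaining loss by $CwY$. Hence $J_T(f,n)\le CT\sqrt w$. Since $V_T(n)\ge cN_T$, the ratio is $O(w^{3/4})=o(\log T)$.

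**Rates $n<T^{-2}$.** Before the first failure, $x\le nT\le1/T$. For large $T$ this gives $w\psi(m)\le wx\le1$, and so $f(x)\le3x$.

The expected loss before the first failure is therefore at most $5n^2T^3$, and a failure occurs with probability at most $3n^2T^3$. After the first failure the rate is at most $bT^{-2}$, so Eq. 13 bounds the remaining loss by $1$. Thus $J_T(f,n)\le8n^2T^3\le CV_T(n)$. ∎

## H Proof of Theorem 7

The case $K=1$ follows from Theorem 6. Let $K\ge2$ and $R=T^{1/(K-1)}$.

One rule in the menu is $f=0$, whose loss is at most $\min\{T/2,n^2T^3/6\}$. By Proposition 1(ii), it has a bounded ratio for $n\le T^{-2}$ and for $n\ge T$.

We construct one further rule for each window $[A,B]=[R^{j-1},R^j]$, where $1\le j<K$. Choose $x_1\in(0,1]$, depending only on $\alpha$ and $\beta$, so small that
$$\mu:=e^{-x_1}a^{3/2}+(1-e^{-x_1})b^{3/2}<1 .$$
Put
$$H=\frac{4+\log R}{x_1},\qquad g(y)=H\max\Big\{\sqrt{Ay},\ y,\ \frac{y^{3/2}}{\sqrt B}\Big\},\qquad X(y)=\int_0^y\frac{dt}{g(t)} .$$
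Then $X(\infty)=(2+\log R+2)/H=x_1$. On $[0,x_1)$, define $F=X^{-1}$ and $f=F'=g\circ F$, and set $f=\infty$ from $x_1$ on. This is a rule, and under it every review occurs before level $x_1$.

Since $X(y)\le2\sqrt y/H\le g(y)$, we have $f(x)\ge x\ge1-m$. The loss of a cycle of rate $r$ is thus at most twice its effort, and hence at most
$$\mathbb E\,g(r\xi)\le CH\big(\sqrt{Ar}+r+r^{3/2}/\sqrt B\big).$$
By the choice of $x_1$, the successive rates satisfy $\mathbb En_i^{3/2}\le\mu^in^{3/2}$. Jensen's inequality gives geometric decay of $\mathbb En_i$ and $\mathbb E\sqrt{n_i}$ as well. Summing over cycles,
$$J_T(f,n)\le CH\big(\sqrt{An}+n+n^{3/2}/\sqrt B\big).$$
This is at most $CHn$ for $n\in[A,B]$. For the first window, it is also at most $CH\sqrt n$ for $n\le1$.

The windows cover $[1,T]$. By Proposition 1(ii), the menu therefore has competitive ratio at most $CH\le C(1+K^{-1}\log T)$. ∎
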